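Claude

*Autonomous unpublished manuscript*

Research article

# Recovering the distribution of chemotactic sensitivity from the total cell density in the periodic Keller-Segel model

**Abstract:** We study bounded solutions of the fully parabolic Keller-Segel model on a torus of any dimension, for a population in which chemotactic sensitivity varies from cell to cell. Only the total cell density is measured. Suppose first that the cells share a known motility, that the coefficients and initial value of the chemical are known, and that its gradient is not identically zero. We prove that a neural network with small mean-square loss $\varepsilon^2$ recovers the whole distribution of sensitivities with Wasserstein error $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$. No bound on the network and no knowledge of the initial positions of the cell types are needed. No method has a better worst-case rate. We then let the motility vary too, and treat the chemical and its coefficients as unknown. For smooth, initially well-mixed populations with positive sensitivities, the total density on any open space-time set determines the joint distribution of motility and sensitivity, the chemical gradient and all coefficients, up to the unit of concentration. This holds whenever the initial support of the cells is not invariant under the gradient flow of the initial chemical.

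**Keywords:** Patlak-Keller-Segel equation; phenotypic heterogeneity; inverse problem; artificial neural networks; optimal stability

## 1. Introduction

Chemotactic cells steer along the gradient of a chemical, which they may secrete themselves. The model of Patlak, Keller and Segel [1, 2] gives one motility and one sensitivity to the whole population. Real populations are not so uniform. Even genetically identical *E. coli* cells differ widely in their chemotactic response [3, 4]. A measurement of cell density adds all these individuals together.

Hwang, Lee and Hwang [5] estimated the sensitivity in the one-dimensional model by making it a trainable weight of a physics-informed neural network [6]. Their energy estimate compares the error in the solution with the loss, under a uniform bound on the network. It does not cover the learned sensitivity. They also remark that differences between individuals have received little attention. We ask whether density data determine these differences, and whether the loss controls the error in them.

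Each cell has a trait $\theta=(D,\chi)$, its motility and its sensitivity. The traits are distributed according to an unknown, compactly supported probability measure $\mu$. We consider

$$
\begin{aligned}
\partial_t\rho_\theta&=D\Delta\rho_\theta-\chi\nabla\cdot(\rho_\theta\nabla v),\qquad u=\int\rho_\theta\,\mu(d\theta),\\
\partial_t v&=\kappa\Delta v+\alpha u-\beta v,
\end{aligned}\tag{1}
$$

with $\kappa,\alpha>0$ and $\beta\ge0$, on the torus $\Omega=(\mathbb R/4\mathbb Z)^n$. Even reflection includes the no-flux problem on an interval or a cube. The classical model is the case where $\mu$ is a point mass. For related structured models see [7, 8]. The measured quantity is $u$.

We prove three results for bounded solutions.

- **The loss bounds the error in $\mu$ (Theorem 2).** Let the motility be common and known, let $\kappa,\alpha,\beta$ and $v(0)$ be known, and let $\nabla v\not\equiv0$. A small loss $\varepsilon^2$ gives each moment of $\mu$ with error $\varepsilon$ up to logarithms, and $\mu$ itself with error $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$.
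- **This rate is optimal (Theorem 7).** It cannot be improved at any such solution that is smooth and initially well mixed, if $\mu$ has a bounded density.
- **The chemical need not be known (Theorem 8).** Consider smooth, initially well-mixed populations with positive sensitivities. If a gradient line of $v(0)$ meets both the initial support of the cells and its complement, then $u$ on any open set determines the joint law $\mu$, the field $\nabla v$ and $\kappa,\alpha,\beta$, up to the unit of concentration. The same holds for every nonconstant initial density if the medium is known to be initially free of chemical and the motility is common but unknown.

The closest uniqueness results for chemotaxis concern a single type of cell. Fister and McCarthy [9] identify a sensitivity function from both the cell density and the chemical. Egger, Pietschmann and Schlottbom [10] identify either the sensitivity function or the production rate from the cell density. Hellmuth et al. [11] recover a tumbling kernel from specially designed initial data. Li et al. [12] obtain conditional Lipschitz stability for a diffusion or an advection coefficient when the other one and the signal are known.

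Parameter distributions are estimated from aggregate data in the Prohorov metric framework [13], where consistency presupposes that the data determine the distribution. Moment methods give such uniqueness for ensembles of linear ordinary differential equations [14]. We know of no earlier uniqueness or stability theorem for $\mu$ in (1). Our passage from moments to the Wasserstein distance, and the use of moment matching for the lower bound, come from the theory of Gaussian mixtures, where the same rate appears [15].

## 2. Materials and methods

### 2.1. Exact solutions

Let $Q=(0,T)\times\Omega$, and let $K\subset(0,\infty)\times\mathbb R$ be a compact set containing the support of $\mu$. A *solution* consists of $v\in C([0,T];C^1(\Omega))$ and uniformly bounded functions $\rho_\theta\ge0$ that satisfy (1) in Duhamel form. The $\rho_\theta$ are Borel in $\theta$ and continuous on $[0,T]\times\Omega$. They all have the same mass $M>0$, so $\mu$ gives the proportions of the types. We write $u_0=u(0)$ and $v_0=v(0)$. The solution is *well mixed* if $\rho_\theta(0)=u_0$ for all $\theta$.

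We use the estimate $\|\nabla e^{tD\Delta}f\|_p\le Ct^{-1/2}\|f\|_p$ and Gronwall's inequality for the kernel $(t-s)^{-1/2}$. In the usual way they give local existence, uniqueness, continuation while $\nabla v$ is bounded, and persistence of regularity. In particular, a well-mixed solution with smooth $u_0,v_0$ is smooth up to $t=0$, with bounds uniform in $\theta$.

Fix a solution and a compact interval $I\subset(0,T)$ of positive length. Constants may depend on this solution, $K$ and $I$. They never depend on a network. For $\theta\in K$ consider the linear equation

$$
\partial_tw=D\Delta w-\chi\nabla\cdot(w\nabla v).\tag{2}
$$

It preserves mass and nonnegativity. Iterating Duhamel's formula gives

$$
w=\sum_{k\ge0}\chi^kw^{(k)},\qquad \|w^{(k)}(t)\|_p\le\frac{C^k}{\Gamma(1+k/2)}\|w(0)\|_p\quad(1\le p\le\infty),\tag{3}
$$

where $w^{(k)}$ does not depend on $\chi$. The Gaussian upper bound for equations with bounded drift [16] gives $\|w(t)\|_\infty\le Ct^{-n/2}\|w(0)\|_1$.

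**Lemma 1.** *The functions $u$ and $v$ are real analytic in $Q$. Every solution of (2) with $\theta\in K$ satisfies, for all space-time multi-indices $\gamma$,*

$$
\sup_{I\times\Omega}|\partial^\gamma w|\le C^{|\gamma|+1}|\gamma|!\,\|w(0)\|_1 .
$$

*Proof.* We use the parameter trick of [17]. Choose $0<t_0<\min I$ and $\max I<t_1<T$. For real $(a,b)$ near $(1,0)\in\mathbb R\times\mathbb R^n$, the functions $(\rho_\theta,v)(t_0+as,x+bs)$ solve

$$
\partial_s\rho_\theta=aD\Delta\rho_\theta+\nabla\cdot\big(\rho_\theta(b-a\chi\nabla v)\big),\qquad
\partial_sv=a\kappa\Delta v+b\cdot\nabla v+a(\alpha u-\beta v)
$$

on $0\le s\le t_1-t_0$, with initial data independent of $(a,b)$.

Write this system in Duhamel form on the complex Banach space of functions with the regularity required of a solution, normed by $\sup|\rho|+\sup_s\|v\|_{C^1}$. For complex $a$ near $1$, the kernels of $e^{saD\Delta}$ and $\sqrt s\,\nabla e^{saD\Delta}$ are holomorphic in $a$ and uniformly bounded in $L^1$. So the Duhamel map is holomorphic in $(a,b,\rho,v)$. Its derivative in $(\rho,v)$ is a Volterra operator with kernel $O((s-s')^{-1/2})$, which has spectral radius zero.

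The implicit function theorem gives a bounded holomorphic family of solutions on a polydisc about $(1,0)$. By uniqueness it agrees with the functions above for real $(a,b)$. Hence $u$ and $v$ are analytic.

The function $w(t_0+as,x+bs)$ solves a linear Volterra equation of the same kind, with datum bounded by $C\|w(0)\|_1$. Its Neumann series extends it holomorphically to the polydisc, with bound $C\|w(0)\|_1$. Cauchy's estimates finish the proof, since $s\ge\min I-t_0>0$ when $t_0+s\in I$. □

### 2.2. Deep learning algorithm

The network has inputs $t$, $\cos(\pi x_i/2)$ and $\sin(\pi x_i/2)$, so it is periodic and needs no boundary loss. It uses the tanh activation and has outputs $\log U_1,\dots,\log U_J$ and $V$. The function $U_j$ represents the cells of a trainable trait $\theta_j=(D_j,\chi_j)\in K$. The number $J$ is arbitrary, and $J=1$ corresponds to [5]. The learned density and distribution are

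$$
U=\sum_jU_j,\qquad \mu^{\rm NN}=\sum_jp_j\delta_{\theta_j},\qquad p_j=\frac{\int_\Omega U_j(0)}{\int_\Omega U(0)} .
$$

Our upper bounds use only that $U_j\ge0$ and $V$ are smooth. Our lower bound uses the density of networks in $C^2$ on compact sets [18].

### 2.3. Loss functions

The residuals are

$$
f_j=\partial_tU_j-D_j\Delta U_j+\chi_j\nabla\cdot(U_j\nabla V),\qquad g=\partial_tV-\kappa\Delta V-\alpha U+\beta V .
$$

We set

$$
{\rm Loss}_{\rm GE}=J\sum_j\|f_j\|_{L^2(Q)}^2+\|g\|_{L^2(Q)}^2,\quad
{\rm Loss}_{\rm IC}=\|V(0)-v_0\|_{L^2(\Omega)}^2,\quad
{\rm Loss}_{\rm data}=\|U-u\|_{L^2(Q)}^2 ,
$$

and let ${\rm Loss}$ be their sum. Nothing is prescribed about the individual $U_j(0)$.

### 2.4. Error bound with loss

In this subsection and the next, $K=\{D\}\times[-R,R]$, and we regard $\mu$ as a measure on $[-R,R]$. We write $W_1$ for the 1-Wasserstein distance. For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\int\varphi\,d\sigma$ over 1-Lipschitz functions with $|\varphi|\le1$. Throughout,

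$$
L=\log(1/\varepsilon).
$$

**Theorem 2.** *Consider any solution with a common motility $D$ and $\nabla v\not\equiv0$. There are $A,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every network with any $J$ and ${\rm Loss}\le\varepsilon^2$ satisfies*

$$
\Big|\int(\chi/R)^k\,d(\mu^{\rm NN}-\mu)\Big|\le\varepsilon L^{A(k+1)}\quad(k\ge0),\qquad
W_1(\mu^{\rm NN},\mu)\le C\frac{\log L}{L}.\tag{4}
$$

*The local composition of the population is recovered at the same rate:*

$$
\int_{I\times\Omega}\Big\|\sum_jU_j(t,x)\delta_{\chi_j}-\rho_\chi(t,x)\mu(d\chi)\Big\|_*\,dx\,dt\le C\frac{\log L}{L}.\tag{5}
$$

The condition on $v$ is necessary, since $\chi$ disappears from (1) when $\nabla v\equiv0$.

We first replace the network by exact solutions of (2) in the true field $v$. The moments in $\chi$ of the error then satisfy a chain of equations. We solve this chain upward and lose only a power of $L$ at each step.

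**Lemma 3.** *Let $K$ be any compact set of traits and let ${\rm Loss}\le\varepsilon^2\le1$. Let $w_j$ solve (2) with trait $\theta_j$ and $w_j(0)=U_j(0)$. Then $\sum_j\|U_j-w_j\|_{L^1(Q)}\le C\varepsilon$.*

*Proof.* The function $z=V-v$ solves $\partial_tz-\kappa\Delta z+\beta z=g+\alpha(U-u)$. The energy estimate gives $\|\nabla z\|_{L^2(Q)}\le C\varepsilon$.

The difference $y_j=U_j-w_j$ solves (2) with zero initial value and source $f_j-\chi_j\nabla\cdot(U_j\nabla z)$. Hence

$$
\|y_j(t)\|_1\le C\int_0^t(t-s)^{-1/2}\big(\|y_j\|_1+\|f_j\|_1+\|U_j\nabla z\|_1\big)\,ds .
$$

Multiply by $e^{-\lambda t}$ and integrate in $t$. For a large fixed $\lambda$ the first term on the right is absorbed. Summing over $j$ and using $U_j\ge0$, we get

$$
\sum_j\|y_j\|_{L^1(Q)}\le C\sum_j\|f_j\|_{L^1(Q)}+C\|U\|_{L^2(Q)}\|\nabla z\|_{L^2(Q)}\le C\varepsilon .
$$

The last step uses the Cauchy-Schwarz inequality and $\|U\|_{L^2(Q)}\le\|u\|_{L^2(Q)}+1$. □

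**Lemma 4.** *Let $\nabla v\not\equiv0$, and suppose $|\partial^\gamma f|\le C_1^{|\gamma|+1}|\gamma|!$ on $I\times\Omega$ for all $\gamma$. For every integer $N\ge1$, with norms taken over $I\times\Omega$,*

$$
\|f\|_{C^2}\le CN^{A_0}\|f\|_{L^1}+Ce^{-N},\tag{6}
$$

$$
\|f\|_{L^1}\le CN^{A_0}\|\nabla\cdot(f\nabla v)\|_{L^1}+Ce^{-N}.\tag{7}
$$

*The constants $C,A_0$ are independent of $N$, and depend on $f$ only through $C_1$.*

*Proof.* Cover $I\times\Omega$ by finitely many small cubes contained in it, of a size depending on $C_1$. On each cube the Taylor polynomial $P$ of degree $N+2$ at the center satisfies $\|f-P\|_{C^2}\le Ce^{-2N}$. The Markov and Nikolskii inequalities [19], applied in each variable, give

$$
\|P\|_{C^2}\le CN^4\|P\|_\infty\le CN^{2n+6}\|P\|_{L^1}
$$

on the cube. This proves (6) with exponent $2n+6$.

For smooth $\phi$ on $\Omega$ we have $\nabla\cdot(|f|\nabla\phi)=\operatorname{sgn}(f)\,\nabla\cdot(f\nabla\phi)$ almost everywhere. Multiplying by $\phi$ and integrating gives

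$$
\int_\Omega|f||\nabla\phi|^2\le\|\phi\|_\infty\int_\Omega|\nabla\cdot(f\nabla\phi)| .\tag{8}
$$

This device is known in coefficient identification [20], [12, Theorem 1].

The function $|\nabla v|^2$ is analytic and not identically zero on the connected set $Q$. Near each point, some directional derivative of it, of finite order, is nonzero. The one-dimensional sublevel estimate along that direction and compactness give $\delta>0$ with

$$
\big|\{|\nabla v|^2\le\eta\}\cap(I\times\Omega)\big|\le C\eta^\delta\qquad(\eta>0).
$$

Use (6) on this set, and (8) with $\phi=v(t)$ outside it. Then

$$
\|f\|_{L^1}\le C\eta^{-1}\|\nabla\cdot(f\nabla v)\|_{L^1}+C\eta^\delta\big(N^{2n+6}\|f\|_{L^1}+e^{-N}\big).
$$

Choosing $\eta$ so that $C\eta^\delta N^{2n+6}=1/2$ proves (7). □

A *mixture* is a family of measures $w_\chi(t,x)\,\nu(d\chi)$, where $\nu$ is a finite positive measure on $[-R,R]$ and each $w_\chi\ge0$ solves (2). Its mass is $\iint w_\chi\,dx\,d\nu$.

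**Proposition 5.** *Let $\nabla v\not\equiv0$ and fix $C_0$. Let $\sigma(t,x)$ be the difference of two mixtures of mass at most $2M$, and put $m_k=\int(\chi/R)^k\,d\sigma$. If $\varepsilon$ is small enough and $\|m_0\|_{L^1(I\times\Omega)}\le C_0\varepsilon$, then*

$$
\sup_{I\times\Omega}|m_k|\le\varepsilon L^{A(k+1)}\quad(k\ge0),\qquad \sup_{I\times\Omega}\|\sigma\|_*\le C\frac{\log L}{L}.
$$

*The constants and the threshold for $\varepsilon$ do not depend on $\sigma$.*

*Proof.* By Lemma 1, all the $m_k$ satisfy the hypothesis of Lemma 4 with one constant $C_1$. Equation (2) gives

$$
R\,\nabla\cdot(m_{k+1}\nabla v)=D\Delta m_k-\partial_tm_k .
$$

Let $a_k=\|m_k\|_{L^1(I\times\Omega)}$ and $N=\lceil L\rceil$. Apply (7) to $m_{k+1}$ and then (6) to $m_k$. This gives

$$
a_{k+1}+\varepsilon\le CL^{2A_0}(a_k+\varepsilon),
$$

with $C$ independent of $k$. Induction and one more use of (6) prove the first claim, with $A=2A_0+1$ and $L$ large.

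Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$. By Jackson's theorem [19], it is within $C/k$ of a polynomial of degree $k$ in $\chi/R$. This polynomial is bounded by $C$ on $[-R,R]$. Expanding it in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C3^k$. The total variation of $\sigma(t,x)$ is bounded on $I\times\Omega$ by Lemma 1. Therefore

$$
\|\sigma(t,x)\|_*\le C/k+C3^k\varepsilon L^{A(k+1)} .
$$

Take $k=\lfloor L/(4A\log L)\rfloor$. Then $3^kL^{A(k+1)}\le L^{3Ak}\le\varepsilon^{-3/4}$, and the second claim follows. □

*Proof of Theorem 2.* Lemma 3 gives $\|\sum_jw_j-u\|_{L^1(Q)}\le C\varepsilon$. By conservation of mass, $M'=\int_\Omega U(0)$ satisfies $|M'-M|\le C\varepsilon$. So Proposition 5 applies to

$$
\sigma=\sum_jw_j\delta_{\chi_j}-\rho_\chi\,\mu(d\chi).
$$

Together with Lemma 3 it gives (5). For $t\in I$,

$$
M(\mu^{\rm NN}-\mu)=\int_\Omega\sigma(t,x)\,dx-(M'-M)\mu^{\rm NN}.
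$$

This gives (4) after increasing $A$, because $W_1(\mu^{\rm NN},\mu)\le C\|\mu^{\rm NN}-\mu\|_*$. □

**Corollary 6.** *Let two solutions have the same common motility and the same $\kappa,\alpha,\beta,v_0$, and let $\nabla v\not\equiv0$. If $u=\tilde u$ on a nonempty open subset of $Q$, then $\mu=\tilde\mu$ and $\rho_\chi\mu=\tilde\rho_\chi\tilde\mu$ in $Q$.*

*Proof.* Lemma 1 gives $u\equiv\tilde u$, and hence $v\equiv\tilde v$. Apply Proposition 5 to $\rho_\chi\mu-\tilde\rho_\chi\tilde\mu$, for any $I$, and let $\varepsilon\to0$. Integration in $x$ gives $\mu=\tilde\mu$. □

### 2.5. Optimality of the bound

**Theorem 7.** *In the setting of Theorem 2, let the solution be well mixed with smooth initial data, and let $\mu$ have a bounded density. There are $c,C>0$ with the following properties.*

*(i) For each large $J$ there is a well-mixed solution on $[0,T]$, with the same $D,\kappa,\alpha,\beta,u_0,v_0$, whose law $\mu^J$ has $J$ atoms and for which*

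$$
\|u^J-u\|_\infty+\|v^J-v\|_\infty\le(C/J)^J,\qquad W_1(\mu^J,\mu)\ge c/J .
$$

*(ii) For each small $\varepsilon$ there is a network with ${\rm Loss}\le\varepsilon^2$ and $W_1(\mu^{\rm NN},\mu)\ge c\log L/L$.*

*(iii) For large $J$, the infimum of the loss over networks with $J$ types lies between $J^{-CJ}$ and $J^{-J}$.*

*Proof.* Let $\nu$ be any probability measure with at most $J$ atoms. Since $\mu$ has a bounded density, half of its mass lies at distance at least $2c/J$ from these atoms, for a suitable $c$. Thus

$$
W_1(\nu,\mu)\ge c/J.\tag{9}
$$

Let $\mu^J=\sum_jp_j\delta_{\chi_j}$ be the Gauss quadrature of $\mu$. It is a probability measure on $[-R,R]$ with the same moments up to order $2J-1$. Write $w_\chi[v]$ for the solution of (2) with field $v$ and datum $u_0$. By (3), the function $r_J=\int w_\chi[v]\,d(\mu^J-\mu)$ satisfies

$$
\|r_J\|_\infty\le2\|u_0\|_\infty\sum_{k\ge2J}\frac{(CR)^k}{\Gamma(1+k/2)}\le(C/J)^J .
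$$

Solve (1) with the law $\mu^J$ and the data $u_0,v_0$. Then

$$
u^J-u=\int\big(w_\chi[v^J]-w_\chi[v]\big)\,d\mu^J+r_J .
$$

Put $e(t)=\sup_{|\chi|\le R}\|w_\chi[v^J](t)-w_\chi[v](t)\|_\infty+\|v^J(t)-v(t)\|_{C^1}$. As long as $e\le1$, Duhamel's formula gives

$$
e(t)\le C\int_0^t(t-s)^{-1/2}\big(e(s)+\|r_J\|_\infty\big)\,ds ,
$$

so $e\le C\|r_J\|_\infty$. For large $J$ this bound is less than $1$, and the solution continues to time $T$. This proves (i).

The smooth functions $U_j=p_jw_{\chi_j}[v^J]$ and $V=v^J$ have loss $\|u^J-u\|_{L^2(Q)}^2$. Approximate $\log(U_j+\eta)$ and $V$ in $C^2$ by a network, with $\eta>0$ small. For large $J$ this gives a network with ${\rm Loss}\le J^{-J}$. The least $J$ with $J^{-J}\le\varepsilon^2$ is at most $CL/\log L$, so (9) proves (ii).

Conversely, let a network with $J$ types have ${\rm Loss}\le\varepsilon^2\le\varepsilon_0^2$. Then (4) and (9) give $L/\log L\le CJ$, hence $L\le CJ\log J$. This proves (iii). □

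### 2.6. Unknown motilities and unknown chemical

We now assume no knowledge of the coefficients. In this subsection all laws have compact support in $(0,\infty)^2$. Two changes leave $u$ unchanged. One is a change of the unit of concentration, $(\chi,v,\alpha)\mapsto(\chi/c,cv,c\alpha)$. We remove it by the normalization $\int\chi\,d\mu=1$. The other is the addition of $ce^{-\beta t}$ to $v$.

**Theorem 8.** *Consider two normalized, well-mixed solutions with smooth initial data, whose laws, coefficients and initial data may all differ. Assume one of the following.*

*(a) Some trajectory of $\dot x=\nabla v_0(x)$ meets both $S=\operatorname{supp}u_0$ and $\Omega\setminus S$.*

*(b) $v_0=\tilde v_0=0$, the density $u_0$ is not constant, and each population has a common motility, $D$ and $\tilde D$ respectively.*

*If $u=\tilde u$ on a nonempty open subset of $Q$, then for some constant $c$,*

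$$
\mu=\tilde\mu,\qquad(\kappa,\alpha,\beta)=(\tilde\kappa,\tilde\alpha,\tilde\beta),\qquad v-\tilde v=ce^{-\beta t}.
$$

Condition (a) concerns only one of the two solutions. It holds, for example, when $v_0$ has no critical point in $S$, because the trajectory through a maximum point of $v_0|_S$ then leaves $S$. We use it through a Holmgren-type lemma, in which nonnegativity replaces analyticity.

**Lemma 9.** *Under (a) there are $x_0\in S$ and $\xi_0\in\mathbb R^n$ with $\xi_0\cdot\nabla v_0(x_0)\ne0$ and the following property. If $P=\sum_{|\gamma|\le m}a_\gamma(x)\partial^\gamma$ has smooth coefficients and $Pu_0=0$, then $\sum_{|\gamma|=m}a_\gamma(x_0)\xi_0^\gamma=0$.*

*Proof.* Call $y-x_0$ an exterior normal at $x_0\in S$ if the open ball with center $y$ and radius $|y-x_0|$ misses $S$. Bony's theorem [21] states that a closed set is invariant under the flow of a Lipschitz field that is orthogonal to all its exterior normals. Apply it to the periodic lift of $S$. By (a), some exterior normal has $(y-x_0)\cdot\nabla v_0(x_0)\ne0$. Moving $y$ toward $x_0$, we may assume that the radius is less than $1$ and that the closed ball meets $S$ only at $x_0$.

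Let $\psi(x)=\exp(-1/(1-|x-y|^2))$ for $|x-y|<1$, and $\psi=0$ elsewhere on $\Omega$. Put $\xi_0=\nabla\psi(x_0)$, a positive multiple of $y-x_0$. The maximum of $\psi$ on $S$ is attained only at $x_0$. Since $u_0\ge0$, the probability measures proportional to $u_0e^{\lambda\psi}dx$ converge to $\delta_{x_0}$ as $\lambda\to\infty$. Integration by parts gives

$$
0=\int e^{\lambda\psi}Pu_0=(-\lambda)^m\int u_0e^{\lambda\psi}\Big(\sum_{|\gamma|=m}a_\gamma(\nabla\psi)^\gamma+O(\lambda^{-1})\Big).
$$

Divide by $(-\lambda)^m\int u_0e^{\lambda\psi}$ and let $\lambda\to\infty$. □

*Proof of Theorem 8.* By Lemma 1 and continuity, $u=\tilde u$ on $[0,T]\times\Omega$. In particular $u_0=\tilde u_0$. Put

$$
z=v-\tilde v,\qquad v_j=\partial_t^jv(0),\qquad z_j=\partial_t^jz(0),\qquad B_jf=-\nabla\cdot(f\nabla v_j),
$$

and $H=\partial_t-\kappa\Delta+\beta$. Define $\tilde B_j$ and $\tilde H$ in the same way. The derivatives $\rho^{(m)}_\theta=\partial_t^m\rho_\theta(0)$ satisfy

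$$
\rho_\theta^{(0)}=u_0,\qquad\rho_\theta^{(m+1)}=D\Delta\rho_\theta^{(m)}+\chi\sum_{j=0}^m\binom mjB_j\rho_\theta^{(m-j)} .\tag{10}
$$

Testing with $z_j$ shows that

$$
\nabla\cdot(u_0\nabla z_j)=0\quad\Longrightarrow\quad\nabla z_j=0\ \text{ on }\{u_0>0\}.\tag{11}
$$

In that case all derivatives of $\nabla z_j$ vanish on $S$, and $B_j=\tilde B_j$ on smooth functions supported in $S$.

**Case (a), the joint law.** Induction in (10) gives, for $m\ge2$,

$$
\rho_\theta^{(m)}=(D\Delta+\chi B_0)^mu_0+\chi B_{m-1}u_0+\Pi_m(\theta).\tag{12}
$$

Here $\Pi_m$ is a polynomial in $(D,\chi)$ of degree at most $m-1$. Its coefficients are universal combinations of products of $\Delta,B_0,\dots,B_{m-2}$, applied to $u_0$.

We show by induction on $m\ge1$ that the moments of $\mu$ and $\tilde\mu$ agree up to total degree $m$, and that $\nabla z_j=0$ on $S$ for $j\le m-1$.

For $m=1$, equality of $\partial_tu(0)$ and the normalization give

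$$
\Big(\int D\,d(\mu-\tilde\mu)\Big)\Delta u_0-\nabla\cdot(u_0\nabla z_0)=0 .
$$

By Lemma 9 the coefficient of $\Delta u_0$ vanishes. Then (11) applies to $z_0$.

Let $m\ge2$. By the induction hypothesis, the terms $\Pi_m$ contribute equally to $\partial_t^mu(0)$ and $\partial_t^m\tilde u(0)$. Hence

$$
\int(D\Delta+\chi B_0)^mu_0\,d(\mu-\tilde\mu)-\nabla\cdot(u_0\nabla z_{m-1})=0.\tag{13}
$$

Put $c_k=\int D^{m-k}\chi^k\,d(\mu-\tilde\mu)$ for $0\le k\le m$. Suppose that $k$ is the least index with $c_k\ne0$. Then (13) is a linear differential equation for $u_0$ of order $2m-k\ge2$. The term containing $z_{m-1}$ has order one, so the principal symbol is

$$
\binom mkc_k\,|\xi|^{2(m-k)}(-\xi\cdot\nabla v_0)^k .
$$

It is nonzero at $(x_0,\xi_0)$, which contradicts Lemma 9. So all $c_k$ vanish, and (11) applies to $z_{m-1}$. This completes the induction. Compactly supported measures are determined by their moments, so $\mu=\tilde\mu$.

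**Case (a), the coefficients.** Let $F=H\tilde Hz=(\alpha\tilde H-\tilde\alpha H)u$. With $\bar D=\int D\,d\mu$,

$$
F(0)=(\alpha-\tilde\alpha)(\bar D\Delta+B_0)u_0-(\alpha\tilde\kappa-\tilde\alpha\kappa)\Delta u_0+(\alpha\tilde\beta-\tilde\alpha\beta)u_0 .
$$

This function vanishes outside $S$. Its gradient vanishes on $S$, because $F=H\tilde Hz$. Since $S\ne\Omega$, we get $F(0)\equiv0$.

Lemma 9 with $m=2$ shows that the total coefficient of $\Delta u_0$ is zero. Lemma 9 with $m=1$ then gives $\alpha=\tilde\alpha$. It follows that $\kappa=\tilde\kappa$ and $\beta=\tilde\beta$.

**Case (a), the chemical outside $S$.** Now $Hz=0$, so it remains to show that $z_0$ is constant. Let $\phi=\chi v/(2D)$. The function $\zeta=e^{-\phi}\rho_\theta$ solves

$$
\partial_t\zeta=D\Delta\zeta-(\partial_t\phi+D\Delta\phi+D|\nabla\phi|^2)\zeta ,
$$

whose zeroth-order coefficient is bounded. Let $G$ be the heat kernel of $\Omega$. By comparison, uniformly in $\theta$,

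$$
\rho_\theta(t,x)=e^{O(t)}\int_\Omega G(Dt,x-y)\,e^{\chi(v_0(x)-v_0(y))/(2D)}u_0(y)\,dy .
$$

Suppose that $x\notin S$ has a unique nearest point $y_x\in S$. For small $\tau$, the kernel $G(\tau,x-y)$ is comparable to $\tau^{-n/2}e^{-\operatorname{dist}(x,y)^2/(4\tau)}$. So the probability measures proportional to $G(Dt,x-y)u_0(y)\,dy$ converge to $\delta_{y_x}$, and

$$
\frac{\rho_\theta(t,x)}{\tilde\rho_\theta(t,x)}\longrightarrow\exp\Big(\frac{\chi}{2D}\big(z_0(x)-z_0(y_x)\big)\Big)\qquad(t\to0)
$$

uniformly on the support of $\mu$. There $\chi/D$ is bounded below by a positive constant. Since $\int\rho_\theta\,d\mu=\int\tilde\rho_\theta\,d\mu$, we must have $z_0(x)=z_0(y_x)$.

Such points $x$ are dense in $\Omega\setminus S$, since they include the interior points of every shortest segment to $S$. Hence $z_0(\Omega)=z_0(S)$. This interval consists of critical values of $z_0$, so it is a single point by Sard's theorem.

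**Case (b).** Equality of $\partial_tu(0)$ gives $D=\tilde D$. Since $B_0=0$, the recursion (10) shows that $\rho_\theta^{(m)}$ is affine in $\chi$ for $m\le3$. Thus, in every spatial $C^k$ norm,

$$
\rho_\theta=e^{tD\Delta}u_0+\chi h+O(t^4),\qquad h:=u-e^{tD\Delta}u_0=-\frac{\alpha t^2}{4}\Delta(u_0^2)+O(t^3).
$$

Let $\omega$ be the variance of $\chi$ under $\mu$. Then $q=\int\chi\rho_\theta\,d\mu$ equals $u+\omega h+O(t^4)$. The equations for $u$ and $\tilde u$ give $\nabla\cdot(q\nabla v)=\nabla\cdot(\tilde q\nabla\tilde v)$. Since $v=\alpha tu_0+O(t^2)$, we obtain

$$
\nabla\cdot(\tilde q\nabla z)+(\omega-\tilde\omega)\nabla\cdot(h\nabla v)=O(t^5).\tag{14}
$$

Each $z_j$ is supported in $S$, so the conclusion of (11) now means that $z_j$ is constant. The orders $t$ and $t^2$ of (14) show that $z_1$ and $z_2$ are constant. Since $z_1=(\alpha-\tilde\alpha)u_0$, we get $\alpha=\tilde\alpha$. Hence

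$$
z_{j+1}=(\tilde\kappa\Delta-\tilde\beta)z_j+\Lambda v_j,\qquad\Lambda=(\kappa-\tilde\kappa)\Delta-(\beta-\tilde\beta).
$$

Let $\mathcal E$ be the space of smooth $f$ for which $\Lambda f$ is constant. It is invariant under $\Delta$. Since $z_2$ is constant, $u_0\in\mathcal E$. Then $v_2=\alpha((\kappa+D)\Delta-\beta)u_0\in\mathcal E$, so $z_3$ is constant.

The order $t^3$ of (14) gives $(\omega-\tilde\omega)\nabla\cdot(\Delta(u_0^2)\nabla u_0)=0$. If $\omega\ne\tilde\omega$, then (8) shows that $\Delta(u_0^2)=0$ wherever $\nabla u_0\ne0$. The same holds in the interior of $\{\nabla u_0=0\}$, and hence everywhere. This is impossible for nonconstant $u_0\ge0$. So $\omega=\tilde\omega$.

The order $t^4$ now shows that $z_4$ is constant, so $v_3\in\mathcal E$. We have

$$
v_3=(\kappa\Delta-\beta)v_2+\alpha D^2\Delta^2u_0-\tfrac12\alpha^2\Delta(u_0^2).
$$

Thus $\Delta\Lambda(u_0^2)$ is constant, and on the torus this gives $u_0^2\in\mathcal E$.

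Suppose that $\kappa\ne\tilde\kappa$. Then $u_0$ and $u_0^2$ both solve equations $\Delta f=-\lambda f+\text{const}$ with the same $\lambda$, and $\lambda>0$ because $u_0$ is not constant. Therefore

$$
2|\nabla u_0|^2=\Delta(u_0^2)-2u_0\Delta u_0=\lambda u_0^2+c'u_0+c''
$$

for some constants $c',c''$. This strictly convex polynomial vanishes at $\min u_0$ and $\max u_0$. It is negative between them, a contradiction.

So $\kappa=\tilde\kappa$, and $u_0\in\mathcal E$ gives $\beta=\tilde\beta$. Then $v=\tilde v$. Since $\nabla v_1=\alpha\nabla u_0\not\equiv0$, Corollary 6 gives $\mu=\tilde\mu$. □

**Corollary 10.** *Let a well-mixed solution with smooth initial data satisfy (a), with $K\subset(0,\infty)^2$. Let $\kappa,\alpha,\beta,v_0$ be known, train both $D_j$ and $\chi_j$, and add $J\sum_j\|U_j(0)-p_ju_0\|_{L^2(\Omega)}^2$ to the loss. If this loss tends to zero along a sequence of networks, then $\mu^{\rm NN}$ converges weakly to the joint law $\mu$.*

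*Proof.* Let $w_\theta$ solve (2) with datum $u_0$. By (3) it is continuous in $\theta$. Lemma 3 and (3) give $\int w_\theta\,d\mu^{\rm NN}\to u$ in $L^1(Q)$. So every weak limit point $\tilde\mu$ defines a well-mixed solution with the same $u$, $v$ and $\alpha$.

Normalize both solutions and apply Theorem 8. The normalized laws agree. So do the normalized production rates $\alpha\int\chi\,d\mu$ and $\alpha\int\chi\,d\tilde\mu$. Hence $\tilde\mu=\mu$. □

## 3. Results

### 3.1. Theoretical results

Under its hypotheses, Theorem 2 says what a fit with one sensitivity measures. For $J=1$, the first two moments in (4) give

$$
\Big|\chi_1-\int\chi\,d\mu\Big|+\operatorname{Var}(\mu)\le C\varepsilon L^{3A}.
$$

For a uniform population, the error in the learned sensitivity is therefore at most the square root of the loss, up to logarithms. For a nonuniform population, the loss of such a fit has a positive lower bound, whatever the size of the network.

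Measurement noise is covered as well. If the loss is computed from data within $\delta$ of $u$ in $L^2(Q)$, the triangle inequality gives Theorem 2 with $\varepsilon+\delta$ in place of $\varepsilon$.

The slow rate for the whole distribution belongs to the inverse problem itself. Theorem 7(i) gives exact solutions whose densities and chemicals differ by at most $\varepsilon$, while their laws differ by at least $c\log L/L$. No method can distinguish them at noise level $\varepsilon$, even if the chemical is also measured.

### 3.2. Scope of the results

Theorem 2 allows any initial arrangement of the types but requires a common motility. Theorem 8(a) allows any motilities but requires a well-mixed start. Some restriction of this kind is needed. At a steady state $\rho_\theta$ is proportional to $e^{\chi v/D}$, so the data involve $\mu$ only through the law of $\chi/D$.

We prove uniqueness and consistency for the joint law, but no rate. The constants in Theorem 2 depend on the true solution. The loss consists of exact integrals, and we do not analyze quadrature or the optimizer. No simulations are reported.

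## 4. Conclusion

One record of total cell density can determine how chemotactic sensitivity is distributed among individuals. With a known common motility, known chemical coefficients and initial value, and a nonzero chemical gradient, the mean-square loss controls the error in this distribution at the optimal rate. For a smooth, well-mixed population with positive sensitivities, whose initial support is crossed by a gradient line, the density also determines the joint law with motility, the chemical gradient and the coefficients, up to the unit of concentration. The optimal rate for the joint law remains open.
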